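# Flat priors for mixture models with generalized moments

Claude

*Autonomous unpublished manuscript*

**Abstract** When a mixing distribution on a compact interval is parameterized by $r$ generalized moments, the parameter space is a convex body and carries a flat prior. This paper determines how informative that prior is. For any continuous Markov system containing the constants, we find the exact law of the bounds that the moments place on the mixing distribution function at an interior point. Their variance is that of an empirical distribution function based on between $(r+2)/2$ and $r+2$ observations, and both limits are asymptotically sharp. A Dvoretzky–Kiefer–Wolfowitz inequality holds with absolute constants. For the eigenfunction moments of Huang and Marriott, we also locate the prior as $r\to\infty$. In normal mixtures with known variance and in Poisson mixtures, it is a Dirichlet process with arcsine base measure, up to a displacement of order at most $\log r/r$. In gamma and negative binomial mixtures with known shape, it concentrates at different, explicit laws.

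**Keywords** Moment space · Markov system · Dirichlet process · Total positivity · Stable polynomials

## 1 Introduction

Heterogeneous populations are often modelled by averaging a simple distribution over its parameter. We work with mixtures

$$f_{\rm Mix}(x;Q)=\int_a^b f(x;\theta)\,dQ(\theta),$$

in which $f(x;\theta)$ is a one-parameter exponential family, $[a,b]$ is a given compact interval and the probability measure $Q$ is unknown.

*Example 1* The components are Poisson with mean $\theta$, and $a\ge 0$. Huang and Marriott (2016) fit this model to illness counts with $[a,b]=[0,25]$.

*Example 2* The components are $N(\theta,\sigma^2)$. The same authors fit this model to countertransport data with $[a,b]=[0,0.7]$. Here we hold $\sigma^2$ fixed.

Huang and Marriott (2016) replace $Q$ by $r$ generalized moments $\int u_i\,dQ$. They propose to take the $u_i$ to be the eigenfunctions of an integral operator built from the family. One of their reasons for reducing the dimension is that priors in infinite dimensions are hard to specify and may carry much information. The reduced parameter space is a convex body, so it has an obvious default prior, the uniform distribution. We ask how much this prior says about $Q$, and whether a good choice of the $u_i$ could make it say little.

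For power moments a good deal is known. Chang et al. (1993) proved that the first few coordinates of a uniform point of the moment space are asymptotically normal around the moments of the arcsine law. Gamboa and Lozada-Chang (2004) proved a large deviation principle, and Lozada-Chang (2005) treated trigonometric moments and power moments on a simplex. Other distributions, unbounded intervals and constraints are studied by Dette and Nagel (2012) and Dette et al. (2018, 2020). This work relies on explicit coordinates, such as canonical moments, which are not available for eigenfunctions. We know of no corresponding result for a general system $\{u_i\}$.

Firstly, for every continuous Markov system we find the exact law of the sharp bounds on $Q[a,t]$. They are uniform order statistics whose index is a sum of independent Bernoulli variables.

Secondly, we deduce that the flat prior always has the precision of between $(r+2)/2$ and $r+2$ direct observations of $\theta$. The choice of system can move the centre of the prior, but can change its precision by a factor of at most two.

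Lastly, we find the limiting centre for the eigenfunction moments of four standard families. In Examples 1 and 2 we approximate the whole prior by a Dirichlet process.

The exact law is given in Sect. 2 and its consequences in Sect. 3. Eigenfunction moments are the subject of Sect. 4, and Sect. 5 discusses the scope of the results.

## 2 The flat prior on a moment space

**Definition 1** Continuous functions $u_0\equiv1,u_1,\dots,u_r$ on $[a,b]$ form a *Markov system* if $\det(u_i(\theta_j))_{i,j=0}^k>0$ for every $k\le r$ and all $\theta_0<\dots<\theta_k$.

Thus every initial segment is a Chebyshev system. This holds for both the power moments and the eigenfunction moments of Huang and Marriott (2016). Write $\boldsymbol u=(u_1,\dots,u_r)^{\rm T}$ and $F_Q(t)=Q[a,t]$.

**Definition 2** The *moment space* $\mathcal K_r$ is the set of vectors $\int\boldsymbol u\,dQ$, where $Q$ is a probability measure on $[a,b]$. The *flat prior* is normalized Lebesgue measure on $\mathcal K_r$. For $\boldsymbol m\in\mathcal K_r$, let $\mathcal Q(\boldsymbol m)$ be the set of probability measures with moments $\boldsymbol m$. Its *envelopes* are

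$$F^-(t)=\inf_{Q\in\mathcal Q(\boldsymbol m)}Q[a,t),\qquad F^+(t)=\sup_{Q\in\mathcal Q(\boldsymbol m)}Q[a,t].$$

An interior point of $\mathcal K_r$ does not determine $Q$. By working with all of $\mathcal Q(\boldsymbol m)$, we avoid choosing a reconstruction.

We show in Sect. A.1 that an increasing change of $\theta$ makes the $u_i$ Lipschitz. Such a change does not affect Theorems 1 and 2, so we assume it has been made. We also show that

$$D_r(s)=\det(u_i'(s_j))_{i,j=1}^r,\qquad a<s_1<\dots<s_r<b,$$

is nonnegative almost everywhere and has positive integral.

**Definition 3** Let $S_1<\dots<S_r$ have density proportional to $D_r$, and put $N_t=\#\{j:S_j\le t\}$. The *centre* of the flat prior is the probability measure $\nu_r$ with $F_{\nu_r}(t)=EN_t/r$.

Let $U_{(1)}<\dots<U_{(r)}$ be uniform order statistics on $[0,1]$, independent of $S$. Set $U_{(k)}=0$ for $k\le0$ and $U_{(k)}=1$ for $k>r$.

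**Theorem 1** *Let $\boldsymbol m$ have the flat prior of a Markov system.*

1. *For each $t\in(a,b)$, the pair $(F^-(t),F^+(t))$ has the law of $(U_{(N_t)},U_{(N_t+1)})$.*
2. *For each $t$, $N_t$ has the law of a sum of $r$ independent Bernoulli variables.*
3. *We can construct $\boldsymbol m$, $S$ and $U$ on one probability space so that, almost surely,*

$$U_{(N_t-2)}\le F_Q(t)\le U_{(N_t+3)}\qquad\text{for all }t\in[a,b]\text{ and all }Q\in\mathcal Q(\boldsymbol m).\tag{1}$$

*Proof* See the Appendix.

In particular, the gap $F^+(t)-F^-(t)$ is ${\rm Beta}(1,r)$ for every system and every $t\in(a,b)$.

The proof computes volume through representing measures, as in Schoenberg (1954) and Karlin and Studden (1966). For power moments this is known to produce Jacobi ensembles (Birke and Dette 2009), and the passage to alternate points used below goes back to Mehta and Dyson (1963). For a general system there is no explicit ensemble. We use instead a theorem of Purbhoo (2018) on stable polynomials.

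## 3 The information in the flat prior

An empirical distribution function based on $n$ observations has variance $p(1-p)/n$ at a point where its mean is $p$. We use this as the scale of comparison.

**Theorem 2** *Let $\boldsymbol m$ have the flat prior of a Markov system, and let $\epsilon>0$.*

1. *Let $t\in(a,b)$, let $F$ be either $F^-(t)$ or $F^+(t)$, and put $p=EF$. Then*

$$\frac{p(1-p)}{r+2}\le{\rm Var}\,F\le\frac{2p(1-p)}{r+2},\qquad P(|F-p|\ge\epsilon)\le2e^{-(r+2)\epsilon^2}.\tag{2}$$

2. *Uniformly over all points and all reconstructions,*

$$P\Big(\sup_{Q\in\mathcal Q(\boldsymbol m)}\sup_t|F_Q(t)-F_{\nu_r}(t)|>\epsilon+\frac3r\Big)\le10\,e^{-r\epsilon^2/6}.\tag{3}$$

*Proof* See the Appendix.

The variance bounds come from the identity

$${\rm Var}\,F=\frac{p(1-p)}{r+2}+\frac{{\rm Var}\,N_t}{(r+1)(r+2)}.\tag{4}$$

The first term is the variance under a Dirichlet process of precision $r+1$. The second is negligible for power moments (see Corollary 1), but it need not be in general.

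**Proposition 1** *There are integers $0=n_0<n_1<\cdots$ such that $\{\theta^{n_i}\}_{i=0}^r$ is a Markov system on $[-1,1]$ for every $r$ and, at $t=0$, $(r+2){\rm Var}\,F/\{p(1-p)\}\to2$.*

*Proof* See the Appendix.

*Example 2 (continued)* The final model of Huang and Marriott (2016) has $r=9$. For every fixed $\sigma^2$, a flat prior on these nine moments has the precision of between $5.5$ and $11$ noiseless observations of $\theta$.

## 4 The centre for eigenfunction moments

Let $\rho$ be a positive continuous probability density on $[a,b]$, and put

$$f_0(x)=\int_a^b f(x;\theta)\rho(\theta)\,d\theta,\qquad K(\theta,\theta')=\int\frac{f(x;\theta)f(x;\theta')}{f_0(x)}\,dx.$$

Integrals over $x$ are sums in the discrete case. The *eigenfunction moments* are induced by the eigenfunctions $\phi_0\equiv1,\phi_1,\dots$ of $K$ on $L^2(\rho)$, in decreasing order of their eigenvalues $\lambda_i$. Huang and Marriott (2016) take $\rho$ to be uniform. For the families below, $K$ is smooth and strictly totally positive. Hence the $\phi_i$, with suitable signs, form a Markov system (Pinkus 1996; Huang and Marriott 2016, Theorem 1).

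### 4.1 Normal and Poisson mixtures

The eigenfunctions are not known in closed form, but their determinant can be compared with that of the powers. Write $\Delta(\boldsymbol\theta)=\prod_{j<k}(\theta_k-\theta_j)$ and

$$\Phi_r(\boldsymbol\theta)=\det(\phi_i(\theta_j))_{i,j=0}^r,\qquad R_r=\Phi_r/\Delta .$$

We extend $R_r$ by continuity to vectors with tied coordinates.

**Proposition 2** *Let $L=(b-a)f_0(0)/f_0(1)$ in Example 1 and $L=(b-a)/\sigma^2$ in Example 2. For every $r$ and all ordered $\boldsymbol\theta,\tilde{\boldsymbol\theta}\in[a,b]^{r+1}$,*

$$|\log R_r(\boldsymbol\theta)-\log R_r(\tilde{\boldsymbol\theta})|\le L\sum_j|\theta_j-\tilde\theta_j|.$$

*Proof* See the Appendix.

The point is that $L$ does not depend on $r$. Let $\nu$ be the arcsine law, with density $\pi^{-1}\{(\theta-a)(b-\theta)\}^{-1/2}$. Let $W_\infty(Q,P)$ be the least $w$ such that $F_P(t-w)\le F_Q(t)\le F_P(t+w)$ for all $t$.

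**Theorem 3** *Consider the eigenfunction moments of Example 1 or 2, or the power moments. For each $r\ge2$, we can couple a flat $\boldsymbol m\in\mathcal K_r$ with a Dirichlet process $P_r$ with parameter measure $(r+1)\nu$ so that*

$$E\exp\Big\{\lambda r\sup_{Q\in\mathcal Q(\boldsymbol m)}W_\infty(Q,P_r)\Big\}\le r^{C}\qquad\text{for every }\lambda>0,$$

*where $C$ depends on $\lambda$ and the model, but not on $r$. In particular, the supremum is $O_P(\log r/r)$.*

**Corollary 1** *Under the assumptions of Theorem 3, the following hold as $r\to\infty$.*

1. *For any measurable choice of $Q\in\mathcal Q(\boldsymbol m)$, $\sqrt r(F_Q-F_\nu)$ converges weakly in the uniform norm to $B\circ F_\nu$, where $B$ is a Brownian bridge.*
2. *For fixed $k$, $\sqrt r\,(m_i-\int u_i\,d\nu)_{i\le k}$ is asymptotically normal, with mean zero and covariances ${\rm Cov}_\nu(u_i,u_j)$.*
3. *For fixed $t\in(a,b)$, the ratio of ${\rm Var}\,F$ to the lower bound in (2) tends to one.*

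*Proof* For both results, see the Appendix.

For power moments, part 2 is the theorem of Chang et al. (1993).

*Example 1 (continued)* The eigenfunctions may be built from the uniform density on $[0,25]$, yet the flat prior on their moments concentrates at the arcsine law. Changing $\rho$ does not move this limit.

### 4.2 Gamma and negative binomial mixtures

The arcsine law is not the limit for every family.

**Theorem 4** *Fix $\kappa>0$, and consider the eigenfunction moments of one of the following families.*

1. *The gamma family $f(x;\theta)=\theta^\kappa x^{\kappa-1}e^{-\theta x}/\Gamma(\kappa)$, with $0<a<b$. Let $\nu^*$ have density on $(a,b)$ proportional to*

$$\{\theta(\theta-a)(b-\theta)(\theta+b-a)\}^{-1/2}.$$

2. *The negative binomial family $f(x;\theta)=\binom{x+\kappa-1}{x}(1-\theta)^\kappa\theta^x$, with $0\le a<b<1$. Let $\nu^*$ have density on $(a,b)$ proportional to*

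$$\{(\theta-a)(b-\theta)(1-\theta)(b-a\theta)\}^{-1/2}.$$

*Then $\nu_r\to\nu^*$ weakly. Under the flat prior, $\sup_{Q\in\mathcal Q(\boldsymbol m)}\sup_t|F_Q(t)-F_{\nu^*}(t)|\to0$ in probability.*

*Proof* See the Appendix.

The limits depend on neither $\kappa$ nor $\rho$. In the gamma case, powers of the mean $\kappa/\theta$ would give a centre with limiting density proportional to $\theta^{-1}\{(\theta-a)(b-\theta)\}^{-1/2}$. Flat priors on the two kinds of moments therefore concentrate at different mixing distributions.

## 5 Discussion and conclusion

A flat prior on $r$ generalized moments behaves like a sample of size comparable to $r$. We close with three remarks.

*The links to other priors* By (3), the same concentration holds for any prior whose density with respect to the flat prior is at most $e^{o(r)}$. To keep a fixed probability at a fixed distance from the centre, a prior must have exponentially large density somewhere.

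*The links to the choice of $r$* A larger $r$ gives a better approximation to the mixture, but also a stronger flat prior. Theorems 1 and 2 quantify this at every $r$. The limits in Sect. 4 are for a fixed model, and need not be accurate at small $r$.

*Extension to other models* Our proofs use the nesting in Definition 1, so they do not cover an arbitrary Chebyshev system. The prior is taken on all of $\mathcal K_r$, without requiring the truncated expansion of the density to be nonnegative. Theorem 4 gives no rate, and we have not found the limiting centre for a general exponential family.

## Appendix A

### A.1 Markov systems and their representations

**Lemma 1** *If $k\le r$ and $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$, then $\det(u_i(t_j)-u_i(s_j))_{i,j=1}^k>0$.*

*Proof* Take a partition of $[a,b]$ containing these points, and form the matrix of increments of $u_1,\dots,u_r$ over its cells. A minor using $k$ consecutive cells and $u_1,\dots,u_k$ is a determinant from Definition 1, so it is positive. Fekete's lemma (Pinkus 2010, Chap. 2) says that the maximal minors of a $k$-column matrix are positive if its consecutive maximal minors, and all maximal minors of its first $k-1$ columns, are positive. Induction on $k$ gives the result. □

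Any $k+1$ rows of increments of $(u_1,\dots,u_k)$ therefore satisfy a linear relation with strictly alternating coefficients. So the increments of $u_k$ change sign at most $k-1$ times, and $u_k$ has bounded variation. Since $u_1$ is strictly increasing, arc length along $\boldsymbol u$ is a continuous increasing change of variable. It makes $\boldsymbol u$ Lipschitz. By Lemma 1, $D_k\ge0$ almost everywhere, and $D_k$ has positive integral over every product of ordered intervals.

The *index* $\mathcal I$ of a finite set counts points of $(a,b)$ as $1$ and endpoints as $1/2$. Every boundary point of $\mathcal K_r$ has a representing measure whose support has index at most $r/2$ (Karlin and Studden 1966, Chap. II). The next lemma contains the classical Markov–Stieltjes inequalities.

**Lemma 2** *Let $Q$ and $Q'$ have the same $r$ moments, and let the support of $Q'$ have index $\mathcal I$.*

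1. *If $\mathcal I\le r/2$, then $Q=Q'$.*
2. *If $\mathcal I=(r+1)/2$ and $a$ is an atom of $Q'$, then $Q\{a\}\le Q'\{a\}$.*
3. *If $\mathcal I\le(r+2)/2$ and $\xi\in(a,b)$ is an atom of $Q'$, then $Q'[a,\xi)\le Q[a,\xi)\le Q[a,\xi]\le Q'[a,\xi]$.*

*Proof* Suppose that $G=F_Q-F_{Q'}\not\equiv0$. Integration by parts gives $\int Gu_i'=0$ for $i\le r$.

We claim that $G$ changes sign at least $r$ times. Otherwise $[a,b]$ splits into $k\le r$ intervals $I_j$ on which $G$ has alternating weak signs. By right continuity, we may assume that $|G|$ is bounded below on a subinterval of each. The vectors $\int_{I_j}|G|(u_1',\dots,u_k')$ have alternating sum zero. But their determinant is $\int_{I_1\times\dots\times I_k}D_k(s)\prod_j|G(s_j)|\,ds>0$, a contradiction.

Now $G$ is nonnegative before the first atom of $Q'$, nondecreasing between atoms, and nonpositive after the last. Write a plus sign to the left of each atom other than $a$, and a minus sign to the right of each atom other than $b$. This gives an alternating word of length $2\mathcal I$, and the successive signs of $G$ form a subword. That subword must contain $r+1$ alternating letters. Parts 1 and 2 follow.

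For part 3, if $G(\xi)>0$, then $\xi$ is not the last atom and its minus sign is missing. If $G(\xi-)<0$, then $\xi$ is not the first atom and its plus sign is missing. In both cases an inner letter is deleted, which leaves at most $2\mathcal I-2\le r$ alternating letters. □

### A.2 Proof of Theorem 1

Fix $t\in[a,b)$. Let $\mathcal C_t$ be the set of probability measures with an atom at $t$ whose other atoms have index exactly $r/2$.

Firstly, almost every $\boldsymbol m$ has exactly one representing measure $Q_t\in\mathcal C_t$. Two such measures have the same mass at $t$, by parts 2 and 3 of Lemma 2. Their remainders then agree by part 1.

For existence, let $\boldsymbol m\ne\boldsymbol u(t)$ be an interior point. Extend the segment from $\boldsymbol u(t)$ through $\boldsymbol m$ until it leaves $\mathcal K_r$. The exit point has a representation of index at most $r/2$. This has no atom at $t$, since otherwise the segment could be extended further. If its index is less than $r/2$, then $\boldsymbol m$ lies in one of finitely many Lipschitz images of sets of dimension less than $r$. These are null.

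Next we compute the Jacobian. Let a member of $\mathcal C_t$ have atoms $\xi_0<\dots<\xi_J$ and weights $w_j$. Call an atom *free* if it is not $a$, $b$ or $t$. The $r$ parameters are $w_1,\dots,w_J$ and the free atoms. After column operations, the Jacobian matrix has columns

$$\int_{\xi_{j-1}}^{\xi_j}\boldsymbol u'(s)\,ds\quad(1\le j\le J),\qquad w_j\boldsymbol u'(\xi_j)\quad(\xi_j\text{ free}).$$

Its absolute determinant is therefore

$$\prod_{\xi_j\ {\rm free}}w_j\ \int D_r(s).\tag{5}$$

Here $s$ lists, in order, the free atoms and one variable of integration from each gap between atoms.

Conversely, almost every ordered $s$ arises from exactly one set of atoms. Counting outwards from $t$ on each side, every second point of $s$ is a free atom. The endpoint on that side is an atom exactly when the side contains an odd number of points.

Give each free atom the parameter $2$ and every other atom the parameter $1$. These parameters sum to $r+1$. Hence the integral of $\prod_{\rm free}w_j$ over the simplex is $1/r!$ for every configuration. By (5) and the area formula, $Q_t$ can be generated as follows: draw $S$, select the atoms by the rule above, and draw Dirichlet weights with the stated parameters.

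For $t>a$, the parameters to the left of $t$ sum to $N_t$, and those to the right sum to $r-N_t$. Lemma 2 gives $F^-(t)=Q_t[a,t)$ and $F^+(t)=Q_t[a,t]$. This proves part 1.

For $t=a$, the atoms are $a,S_2,S_4,\dots$, together with $b$ if $r$ is odd. The weights can be realized by

$$Q_a[a,S_{2j})=U_{(2j-1)},\qquad Q_a[a,S_{2j}]=U_{(2j+1)}.$$

If $S_{2j}\le t<S_{2j+2}$, then $N_t\in\{2j,2j+1\}$, and Lemma 2 gives $U_{(2j-1)}\le F_Q(t)\le U_{(2j+3)}$. When one of the two atoms does not exist, the corresponding bound is trivial. This proves part 3.

Lastly, partition $[a,b]$ into cells, with $t$ among the division points. Condition on the event that the $S_j$ lie in distinct cells. The probability that the set of occupied cells is $I$ is then proportional to the maximal minor $p_I$ of the matrix of increments. These minors are positive by Lemma 1.

Purbhoo (2018, Theorem 1.1) proves that if the maximal minors $p_I$ of a matrix are nonnegative, then $\sum_Ip_I\prod_{i\in I}z_i$ is stable. That is, it has no zero with all ${\rm Im}\,z_i>0$, unless it vanishes identically. Set $z_i=z$ for the cells to the left of $t$ and $z_i=1$ for the others. Real specialization preserves stability, so the conditional generating function of $N_t$ has only real zeros. It is therefore that of a sum of $r$ independent Bernoulli variables. As the mesh tends to zero, the probability of the conditioning event tends to one. The set of such laws is compact, so part 2 follows. □

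### A.3 Proof of Theorem 2

Put $M=N_t$ for $F^-$ and $M=N_t+1$ for $F^+$. Given $M$, the variable $F$ is ${\rm Beta}(M,r+1-M)$, possibly degenerate. Hence

$$p=\frac{EM}{r+1},\qquad EF^2=\frac{E\{M(M+1)\}}{(r+1)(r+2)},$$

which gives (4). Since $M$ is a sum of $r+1$ independent Bernoulli variables, one of them constant, ${\rm Var}\,M\le(r+1)p(1-p)$. This proves the variance bounds.

A ${\rm Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/\{4(\alpha+\beta+1)\}$ (Marchal and Arbel 2017). Combining this with Hoeffding's lemma for $M$ gives

$$\log Ee^{\lambda(F-p)}\le\frac{\lambda^2}{8(r+2)}+\frac{\lambda^2r}{8(r+1)^2}\le\frac{\lambda^2}{4(r+2)}.$$

The tail bound in (2) follows.

For (3), we may assume $\epsilon\le1$. Let $\delta_r$ be the Kolmogorov–Smirnov statistic of the uniform sample. By (1),

$$|F_Q(t)-F_{\nu_r}(t)|\le\frac3r+\delta_r+\frac1r\sup_t|N_t-EN_t|.\tag{6}$$

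Massart (1990) gives $P(\delta_r>x)\le2e^{-2rx^2}$.

To bound the last term, return to the conditioned occupation indicators of Sect. A.2. Their generating polynomial is stable, so they are negatively associated (Borcea et al. 2009). For negatively associated variables, the expectation of an increasing convex function of the maximal partial sum is at most its value for independent variables with the same marginals (Shao 2000, Theorem 1).

Let $T_k$ be the centred partial sums of the indicators. Their means sum to $r$. Apply Doob's $L^2$ inequality to the independent version. For either sign and every $\lambda>0$, we obtain

$$E\exp\{\lambda\max_k(\pm T_k)\}\le4\exp\{r(e^\lambda-1-\lambda)\}.$$

Letting the mesh tend to zero, we obtain the same bound for $\pm(N_t-EN_t)$ on any finite set of points, and hence on $[a,b]$. For $0<y\le1$, it follows that

$$P\big(\sup_t|N_t-EN_t|>ry\big)\le8e^{-r\{(1+y)\log(1+y)-y\}}\le8e^{-3ry^2/8}.$$

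Take $x=0.3\epsilon$ and $y=0.7\epsilon$ in (6). □

### A.4 Proof of Proposition 1

Choose $n_i\equiv i\pmod 2$. Descartes' rule, applied on both half-lines, shows that a nonzero $\sum_{i\le k}c_i\theta^{n_i}$ has at most $k$ nonzero real roots. It has at most $k-1$ if $c_0=0$. So the determinants in Definition 1 never vanish. They are positive at positive arguments, and hence everywhere.

Let $Z_r(z)=\int D_r(s)z^{\#\{s_j\le0\}}ds$, integrated over ordered $s$. Expansion along the row of $u_r'$ gives

$$Z_r(z)=\int D_{r-1}(s)z^{\#\{s_j\le0\}}\Big\{\int_{-1}^1(-1)^{\#\{s_j>x\}}z^{1(x\le0)}u_r'(x)\,dx\Big\}ds .$$

Let $n_r\to\infty$ with the earlier exponents fixed. Then $u_r'$ concentrates at $1$ and $-1$, with masses $1$ and $(-1)^{r-1}$. The inner integral converges boundedly to $1+z$. In the limit, $N_0$ therefore gains an independent Bernoulli summand with mean $1/2$.

Choose the exponents in turn so that the $r$th step increases ${\rm Var}\,N_0$ by at least $1/4-2^{-r}$. Then ${\rm Var}\,N_0\ge r/4-1$. The result follows from (4), (2) and $p(1-p)\le1/4$. □

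### A.5 Proof of Proposition 2

For a kernel $k$ and strictly increasing vectors of length $r+1$, write $k[\boldsymbol x,\boldsymbol y]=\det(k(x_i,y_j))$. A function $h$ is *log-supermodular* if $h(z\vee z')h(z\wedge z')\ge h(z)h(z')$.

We use Holley's inequality in the form of Karlin and Rinott (1980). If two densities satisfy $q(z\vee z')p(z\wedge z')\ge q(z)p(z')$, then $q$ is stochastically larger than $p$. We also need the following known property of totally positive minors; see Skandera (2004).

**Lemma 3** *The function $\det(e^{x_i\eta_j})$ is jointly log-supermodular on pairs of strictly increasing vectors.*

*Proof* Denote the function by $h$. Move two coordinates slightly to the right, and let $h_{10}$, $h_{01}$ and $h_{11}$ be the values after moving the first, the second and both. Then $h_{11}h-h_{10}h_{01}$ is a product of two positive minors of the exponential kernel. For two rows or two columns this is the three-term Plücker relation. For a row and a column it is the Desnanot–Jacobi identity. So the mixed derivatives of $\log h$ are nonnegative. The domain is a convex lattice, and we integrate over the rectangle with corners $z\wedge z'$, $z$, $z'$ and $z\vee z'$. □

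Define $K_c$ in the same way as $K$, with $f(x;c)$ in place of $f_0(x)$. Direct calculation gives

$$K_c(\theta,\theta')=\exp\{(\theta-c)(\theta'-c)/v(c)\},$$

where $v(c)=c$ in the Poisson case and $v(c)=\sigma^2$ in the normal case.

Fix $\boldsymbol\theta'$. By continuity, we may assume that all coordinates lie in $(a,b)$. The Cauchy–Binet formula gives

$$\frac{K[\boldsymbol\theta,\boldsymbol\theta']}{K_c[\boldsymbol\theta,\boldsymbol\theta']}=E_{\boldsymbol\theta}\prod_i\frac{f(x_i;c)}{f_0(x_i)},\tag{7}$$

where the ordered vector $\boldsymbol x$ has density proportional to $f[\boldsymbol x,\boldsymbol\theta]f[\boldsymbol x,\boldsymbol\theta']/\prod_if(x_i;c)$. By Lemma 3 and Holley's inequality, this law is stochastically increasing in $\boldsymbol\theta$.

The ratio $f(x;b)/f_0(x)$ is increasing in $x$. The ratio $f(x;c_0)/f_0(x)$ is decreasing, where $c_0=a$ in the normal case and $c_0=f_0(1)/f_0(0)\in(a,b)$ in the Poisson case. The Poisson claim holds because $(x+1)f_0(x+1)/f_0(x)$ is the posterior mean of $\theta$, which increases with $x$. Therefore (7) increases in $\boldsymbol\theta$ for $c=b$ and decreases for $c=c_0$.

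The formula of Harish-Chandra (1957) states that

$$\det(e^{x_jy_k})=C_r\,\Delta(\boldsymbol x)\Delta(\boldsymbol y)\int\exp\Big\{\sum_{j,k}x_jy_k|\Omega_{jk}|^2\Big\}d\Omega,\tag{8}$$

with Haar measure on the unitary group. Since $\sum_k|\Omega_{jk}|^2=1$, it gives

$$\Big|\frac{\partial}{\partial\theta_j}\log\frac{K_c[\boldsymbol\theta,\boldsymbol\theta']}{\Delta(\boldsymbol\theta)}\Big|\le\frac{b-a}{v(c)}\le L,\qquad c\in\{c_0,b\}.$$

By the monotonicity of (7), the corresponding derivative for $K$ lies between those for $K_b$ and $K_{c_0}$. It is therefore also bounded by $L$.

Finally, the eigenvalue equations and the Cauchy–Binet formula give

$$\lambda_0\cdots\lambda_r\,\Phi_r(\boldsymbol\theta)=\int_{\theta'_0<\dots<\theta'_r}K[\boldsymbol\theta,\boldsymbol\theta']\,\Phi_r(\boldsymbol\theta')\prod_j\rho(\theta'_j)\,d\boldsymbol\theta'.\tag{9}$$

Since $\Phi_r>0$, the function $R_r$ is a positive mixture of functions whose logarithms satisfy the stated Lipschitz bound. It satisfies the same bound. □

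### A.6 Proofs of Theorem 3 and Corollary 1

Let $J(\kappa_1,\kappa_2)$ be the law of $n$ ordered points in $(a,b)$ with density proportional to

$$\Delta(\boldsymbol\theta)^4\prod_j(\theta_j-a)^{\kappa_1}(b-\theta_j)^{\kappa_2}.$$

Let $M_t$ be the number of points in $[a,t]$. The next estimate uses the phase method of Killip (2008).

**Lemma 4** *Fix $\kappa_1,\kappa_2\ge0$ and $\lambda\in\mathbb R$. Under $J(\kappa_1,\kappa_2)$, we have $Ee^{\lambda(M_t-nF_\nu(t))}\le(n+1)^C$ uniformly in $n$ and $t$.*

*Proof* Take $[a,b]=[-1,1]$. We use the model of Killip and Nenciu (2004, Theorem 2 and Proposition 5.3). For $0\le k\le2n-2$, put $l=2n-1-k$. Let $\zeta_k\in(-1,1)$ be independent, with density proportional to $(1-x)^{s-1}(1+x)^{s'-1}$, where

$$(s,s')=(l+\kappa_2,\,l+\kappa_1)\ \text{ for even }k,\qquad (s,s')=(l+\kappa_1+\kappa_2,\,l)\ \text{ for odd }k.$$

Set $\zeta_{2n-1}=-1$, $p_0=1$ and $p_{k+1}(z)=zp_k(z)-\zeta_kz^kp_k(1/z)$. The zeros of $p_{2n}$ are $e^{\pm i\vartheta_j}$, and the $\cos\vartheta_j$ have law $J(\kappa_1,\kappa_2)$.

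The Blaschke product $z^{1-k}p_k(z)/p_k(1/z)$ equals $e^{i\psi_k(\vartheta)}$ at $z=e^{i\vartheta}$, where $\psi_k$ is increasing, $\psi_k(0)=0$, and

$$\psi_0=\vartheta,\qquad\psi_{k+1}=\psi_k+\vartheta+Y_k,\qquad Y_k=-2\arg(1-\zeta_ke^{i\psi_k}).$$

The $\vartheta_j$ are the solutions of $\psi_{2n-1}\in\pi+2\pi\mathbb Z$. So the number of them below $\vartheta$ is $n\vartheta/\pi+\sum_kY_k/(2\pi)$, with an error of at most $1/2$.

We have $|Y_k|\le\pi|\zeta_k|$ and $Y_k=2\zeta_k\sin\psi_k+O(\zeta_k^2)$. Also $\psi_k$ is independent of $\zeta_k$, and $|E\zeta_k|+E\zeta_k^2\le C/l$. For every real $\lambda$, it follows that

$$E(e^{\lambda Y_k}\mid\zeta_0,\dots,\zeta_{k-1})\le1+C_\lambda/l.$$

Multiply these bounds and use $\vartheta/\pi=1-F_\nu(\cos\vartheta)$. □

Now put $n=\lfloor r/2\rfloor$ and $e=r-2n$. By (5), the free atoms $\theta_j=S_{2j}$ of $Q_a$ have a density given by a confluent form of $\Phi_r$. It is proportional to

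$$R_r(a,\theta_1,\theta_1,\dots,\theta_n,\theta_n,[b])\ \Delta(\boldsymbol\theta)^4\prod_j(\theta_j-a)^2(b-\theta_j)^{2e},\tag{10}$$

where $b$ is included when $r$ is odd. For power moments, $R_r$ is constant and we take $L=0$.

Let $A=2L(b-a)$. By Proposition 2, the ratio of (10) to the density of $J(2+A,2e)$ is decreasing. Its ratio to the density of $J(2,2e+A)$ is increasing. Both Jacobi densities are log-supermodular. By Holley's inequality, (10) lies stochastically between them.

Lemma 4 therefore holds for (10) as well. Since $N_t\in\{2M_t,2M_t+1\}$, it bounds the exponential moments of $|N_t-rF_\nu(t)|$. Put

$$t_k=F_\nu^{-1}\big(k/(r+1)\big),\qquad H=\sup_t|N_t-rF_\nu(t)|.$$

By monotonicity, $H$ exceeds the maximum over the $t_k$ by at most one. Summing over $k$ gives

$$Ee^{\lambda H}\le r^{C}\qquad\text{for every }\lambda>0.\tag{11}$$

A Dirichlet process with parameter measure $(r+1)\nu$ gives ${\rm Dirichlet}(1,\dots,1)$ masses to the cells $(t_k,t_{k+1}]$. We may therefore construct it with $F_{P_r}(t_k)=U_{(k)}$.

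For $t\in[t_k,t_{k+1}]$ we have $|N_t-k|\le H+1$. With $h=\lceil H\rceil+4$, (1) gives

$$U_{(k+1-h)}\le F_Q(t)\le U_{(k+h)}.$$

Every cell has length at most $d=\pi(b-a)/\{2(r+1)\}$. Hence $W_\infty(Q,P_r)\le hd$ for all $Q\in\mathcal Q(\boldsymbol m)$. Theorem 3 follows from (11).

For the corollary, note that $H=O_P(\log r)$ and that the largest uniform spacing is $O_P(\log r/r)$. By (1), uniformly in $t$ and $Q$,

$$\sqrt r\{F_Q(t)-F_\nu(t)\}=\sqrt r\{U_{(N_t)}-N_t/r\}+o_P(1).$$

The uniform quantile process converges to a Brownian bridge, and $N_t/r\to F_\nu(t)$ uniformly in probability. This proves part 1. Part 2 follows on integrating by parts. By (11), ${\rm Var}\,N_t\le EH^2=O(\log^2r)$ and $p\to F_\nu(t)$, so part 3 follows from (4). □

### A.7 Proof of Theorem 4

Firstly, we find a smooth increasing change of variable $y=y(\theta)$ onto an interval $I=[\alpha,\beta]\subset(0,\infty)$ such that

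$$K[\boldsymbol y,\boldsymbol y']=c_r\,e^{o(r^2)}\frac{\Delta(\boldsymbol y)\Delta(\boldsymbol y')}{\prod_{j,l}(y_j+y_l')}\tag{12}$$

uniformly, where $c_r$ is a constant. By Cauchy's formula, the fraction is $\det(1/(y_j+y'_l))$. Positive continuous factors depending on a single argument of $K$ contribute only $e^{O(r)}$, and we omit them.

For the gamma family, put $y=\theta-a/2$. The kernel is

$$\int_0^\infty x^{\kappa-1}e^{-(y+y')x}w(x)\,dx,\qquad w(x)^{-1}=\int_a^b\theta^\kappa e^{-(\theta-a)x}\rho(\theta)\,d\theta.$$

Here $c\le w(x)\le C_\epsilon e^{\epsilon x}$ for every $\epsilon>0$. By the Cauchy–Binet formula, and up to factors exponential in $r$, $K[\boldsymbol y,\boldsymbol y']$ lies between the determinants of $(y+y')^{-\kappa}$ and $(y+y'-\epsilon)^{-\kappa}$.

Applying (8) twice to the matrix gamma integral gives

$$\det((y_j+y_l')^{-\kappa})=c_{r,\kappa}\Delta(\boldsymbol y)\Delta(\boldsymbol y')\int\det(Y+\Omega Y'\Omega^*)^{-(\kappa+r)}d\Omega,$$

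where $Y$ and $Y'$ are the corresponding diagonal matrices; compare Gross and Richards (1989). The eigenvalues of $Y+\Omega Y'\Omega^*$ lie in $[2\alpha,2\beta]$. So replacing $\kappa$ by $1$ changes the determinant by a constant times $e^{O(r)}$. By Cauchy's formula, a small shift $\epsilon$ changes it by $e^{O(\epsilon r^2)}$. This proves (12).

For the negative binomial family, the kernel is $\sum_x(\theta\theta'/b)^xw(x)$ with $w(x)=e^{o(x)}$. The same comparison places its determinant between those of $(1-e^{\mp\epsilon}\theta\theta'/b)^{-1}$. Put $y=(\sqrt b+\theta)/(\sqrt b-\theta)$. Then

$$y+y'=\frac{2(b-\theta\theta')}{(\sqrt b-\theta)(\sqrt b-\theta')},$$

and (12) follows again.

Next, work in the variable $y$. Let $\boldsymbol Y^{(0)}$ be the list of $r+1$ arguments of $R_r$ in (10), with the free atoms repeated. By (9),

$$\frac{K[\boldsymbol y,\boldsymbol y']\,\Phi_r(\boldsymbol y')\prod_j\rho(y_j')}{\lambda_0\cdots\lambda_r\,\Phi_r(\boldsymbol y)}$$

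is a transition density, where $\rho$ now denotes the transformed weight. It extends by continuity to tied $\boldsymbol y$. Use it to generate a Markov chain $\boldsymbol Y^{(0)},\boldsymbol Y^{(1)},\dots$, and let $\mu_l$ be the empirical measure of $\boldsymbol Y^{(l)}$. Put $V_\mu(y)=\int\log(y+y')\,\mu(dy')$.

The intermediate factors $\Phi_r$ cancel in the joint density of the chain. By (12), for $l\ge1$ the conditional density of $\boldsymbol Y^{(l)}$ given its two neighbours is proportional to

$$e^{o(r^2)}\Delta(\boldsymbol y)^2\prod_je^{-2(r+1)V_\mu(y_j)},\qquad\mu=(\mu_{l-1}+\mu_{l+1})/2.$$

By (10) and (12), the conditional density of the $n$ free atoms of $\boldsymbol Y^{(0)}$ given $\boldsymbol Y^{(1)}$ is proportional to

$$e^{o(r^2)}\Delta(\boldsymbol y)^4\prod_j(y_j-\alpha)^2(\beta-y_j)^{2e}e^{-4nV_\mu(y_j)},\qquad\mu=\mu_1.$$

For a fixed continuous field $V$ on $I$, the empirical measures of such ensembles satisfy a large deviation principle at speed $r^2$ (Bloom et al. 2015). They concentrate at the unique minimizer of

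$$-\iint\log|y-y'|\,\tau(dy)\tau(dy')+2\int V\,d\tau$$

over probability measures $\tau$ on $I$. Factors $e^{o(r^2)}$ do not affect this conclusion.

For $V=V_\mu$, the minimizer is $\mathcal B\mu$, where $\mathcal B$ is the Markov kernel

$$\mathcal B(y',dy)=\frac{\sqrt{(y'+\alpha)(y'+\beta)}}{\pi(y+y')\sqrt{(y-\alpha)(\beta-y)}}\,dy.$$

Indeed, this is the balayage onto $I$ of a unit mass at $-y'$. Hence $\int\log|y-z|\,\mathcal B\mu(dz)-V_\mu(y)$ is constant on $I$, which characterizes the minimizer (Saff and Totik 1997, Sects. I.3 and II.4).

The concentration is uniform in the conditioning values. Otherwise it would fail along a sequence on which $\mu$ converges weakly. On that sequence $V_\mu$ converges uniformly, and the change of field is absorbed in $e^{o(r^2)}$.

Lastly, take any subsequence in $r$ along which $E\mu_l$ converges weakly to some $\bar\mu_l$ for every $l$. Since $\mathcal B$ is affine and weakly continuous,

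$$\bar\mu_0=\mathcal B\bar\mu_1,\qquad\bar\mu_l=\tfrac12\mathcal B(\bar\mu_{l-1}+\bar\mu_{l+1})\quad(l\ge1).$$

The kernel $\mathcal B$ is reversible with respect to the law $\nu^*$ with density proportional to $\{(y^2-\alpha^2)(\beta^2-y^2)\}^{-1/2}$. It also dominates $\alpha/\beta$ times the arcsine law on $I$. In total variation, therefore,

$$\sup_l\|\bar\mu_l-\nu^*\|\le(1-\alpha/\beta)\sup_l\|\bar\mu_l-\nu^*\|,$$

and so $\bar\mu_0=\nu^*$.

The distribution functions of $E\mu_0$ and $\nu_r$ differ by $O(1/r)$, so $\nu_r\to\nu^*$. Changing back to $\theta$ gives the stated densities. Since $\nu^*$ has no atoms, the distribution functions converge uniformly, and (3) completes the proof. □

## References

Birke, M., Dette, H. (2009). A note on random orthogonal polynomials on a compact interval. *Proceedings of the American Mathematical Society*, *137*, 3511–3522.

Bloom, T., Levenberg, N., Wielonsky, F. (2015). Logarithmic potential theory and large deviation. *Computational Methods and Function Theory*, *15*, 555–594.

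Borcea, J., Brändén, P., Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, *22*, 521–567.

Chang, F. C., Kemperman, J. H. B., Studden, W. J. (1993). A normal limit theorem for moment sequences. *The Annals of Probability*, *21*, 1295–1309.

Dette, H., Nagel, J. (2012). Distributions on unbounded moment spaces and random moment sequences. *The Annals of Probability*, *40*, 2690–2704.

Dette, H., Tomecki, D., Venker, M. (2018). Universality in random moment problems. *Electronic Journal of Probability*, *23*, no. 15.

Dette, H., Tomecki, D., Venker, M. (2020). Random moment problems under constraints. *The Annals of Probability*, *48*, 672–713.

Gamboa, F., Lozada-Chang, L.-V. (2004). Large deviations for random power moment problem. *The Annals of Probability*, *32*, 2819–2837.

Gross, K. I., Richards, D. St. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. *Journal of Approximation Theory*, *59*, 224–246.

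Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, *79*, 87–120.

Huang, Z., Marriott, P. (2016). Parameterizing mixture models with generalized moments. *Annals of the Institute of Statistical Mathematics*, *68*, 269–297.

Karlin, S., Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis*, *10*, 467–498.

Karlin, S., Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. New York: Wiley.

Killip, R. (2008). Gaussian fluctuations for β ensembles. *International Mathematics Research Notices*, *2008*, rnn007.

Killip, R., Nenciu, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices*, *2004*, 2665–2701.

Lozada-Chang, L.-V. (2005). Large deviations on moment spaces. *Electronic Journal of Probability*, *10*, 662–690.

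Marchal, O., Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, *22*, no. 54.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, *18*, 1269–1283.

Mehta, M. L., Dyson, F. J. (1963). Statistical theory of the energy levels of complex systems. V. *Journal of Mathematical Physics*, *4*, 713–719.

Pinkus, A. (1996). Spectral properties of totally positive kernels and matrices. In *Total positivity and its applications* (pp. 477–511). Dordrecht: Kluwer.

Pinkus, A. (2010). *Totally positive matrices*. Cambridge: Cambridge University Press.

Purbhoo, K. (2018). Total nonnegativity and stable polynomials. *Canadian Mathematical Bulletin*, *61*, 836–847.

Saff, E. B., Totik, V. (1997). *Logarithmic potentials with external fields*. Berlin: Springer.

Schoenberg, I. J. (1954). An isoperimetric inequality for closed curves convex in even-dimensional Euclidean spaces. *Acta Mathematica*, *91*, 143–164.

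Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, *13*, 343–356.

Skandera, M. (2004). Inequalities in products of minors of totally nonnegative matrices. *Journal of Algebraic Combinatorics*, *20*, 195–211.
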